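# The Efficiency Bound for Long-Term Treatment Effects with Many Short-Term Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ritzwoller derive the semiparametric efficiency bound for a long-term treatment effect identified by combining an experiment with observational data. We determine the bound when the number of short-term outcomes may grow in proportion to the sample size. In both of their models, the local asymptotic minimax variance equals their bound plus a weighted average of the prediction variance of least squares. The additional term vanishes if and only if the dimension is of smaller order than the sample size. It cannot be avoided even if the regression of the long-term outcome is known in advance to within $n^{-r}$, for any $r<1/2$. Whenever the bound is finite, a leave-one-out estimator attains it and has valid standard errors. We do not assume Gaussian data, independent short-term outcomes, or homoskedasticity.

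## 1. Introduction

An experiment usually ends years before the outcomes that motivated it can be measured. Athey, Chetty and Imbens (2020a) and Athey, Chetty, Imbens and Kang (2020b) fill this gap with an observational sample that links short-term outcomes to the long-term outcome. Their assumptions require the short-term outcomes to account for all of the confounding, or for all of the treatment effect. Researchers therefore have reason to record many of them. Chen and Ritzwoller (2023), henceforth CR, derive the efficient influence function and the efficiency bound $V^*$ for both models. The 2021 version of their paper leaves open the case in which the number of short-term outcomes grows with the sample.

We determine the bound when the regression of the long-term outcome has $d=O(n)$ unknown coefficients, in addition to a nonparametric component. It takes the form
$$V=V^*+\mathbb E[\omega^2c],$$
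where $\omega$ collects the inverse probability weights in the influence function of CR and $c$ is the limiting prediction variance of weighted least squares. With weakly dependent short-term outcomes, constant error variance $\sigma^2$, and $n_O>d$ observational units, $c$ is the limit of $\sigma^2d/(n_O-d)$.

Section 2 formulates the problem. In Section 3, we show that $V$ is the exact minimax variance over shrinking neighborhoods of the data generating distribution. The bound of CR is the special case $d=o(n)$, and it is unattainable when $d/n$ has a positive limit. We then construct an estimator that attains $V$ without estimating the long-term outcome regression consistently.

Efficiency bounds for related long-term designs are given by Kallus and Mao (2020), Imbens, Kallus, Mao and Wang (2022), Hung and Chen (2026), and Kawato (2026), in each case at a fixed distribution. Under proportional asymptotics, Cattaneo, Jansson and Newey (2018), Yadlowsky (2022), Jiang, Mukherjee, Sen and Sur (2022), and Chen, Liu and Mukherjee (2024) analyze particular estimators of regression coefficients and average treatment effects. The closest of these is Yadlowsky (2022), who finds an excess variance of the same form as ours for an augmented weighting estimator. Lu (2026) obtains minimax rates for linear functionals in proportional linear models, and we do not claim the failure of root-$n$ estimation in high dimensions as a new phenomenon. Our contribution is the exact constant, as a bound on all estimators that holds locally around a general distribution.

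Several ingredients are borrowed. Neighborhoods of a pilot estimate are used by Balakrishnan, Kennedy and Wasserman (2023). Mixture lower bounds for related functionals appear in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Verzelen and Gassiat (2018), Kong and Valiant (2018), and Lu (2026) hide a regression signal in an unknown design covariance. Our leave-one-out calculations are in the tradition of Bai and Zhou (2008) and El Karoui et al. (2013). Our rate conditions, which involve only an approximation error, are in the spirit of Newey and Robins (2018). The main new step is a prior under which a posterior mean reproduces the least favorable direction of the *realized* sample.

Section 4 concludes, and Appendix A contains the proofs.

## 2. Problem Formulation

### 2.1. Notation

The distribution $P$ may depend on $n$, and we suppress this index. Expectations $\mathbb E$ and norms $\|\cdot\|_p$ are under $P$. Primes mark features of a second distribution $P'$. We write $\mathbb E_n$ for the sample average, $\|k\|_n^2=\mathbb E_nk^2$, and $\|\cdot\|$ for the Euclidean or operator norm. The variable $N$ is standard normal.

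### 2.2. Data

There are $n$ independent and identically distributed units. Each has covariates $X$, a binary treatment $W$, short-term outcomes $S=S(W)$, and a long-term outcome $Y=Y(W)$. It belongs to the observational sample ($G=1$) or to the experiment ($G=0$), and $Y$ is recorded only if $G=1$. In **Model I**, treatment is recorded in both samples. In **Model II**, it is recorded only in the experiment.

The *design* $D$ consists of all recorded variables other than $Y$, and $P_D$ is its law. Let
$$Z=(X,G,(1-G)W),\quad \pi=P(G=1),\quad \gamma(x)=P(G=1\mid x),\quad e(x)=P(W=1\mid x,G=0).$$

### 2.3. Estimands and Identification

The estimand is $\tau_1=\mathbb E[Y(1)-Y(0)\mid G=1]$. We maintain the identifying assumptions of CR.

**Assumption 2.1 (Identification).** The vector $(Y(0),Y(1),S(0),S(1))$ is independent of $W$ given $(X,G=0)$, and of $G$ given $X$. In Model I, $W\perp Y(w)\mid S(w),X,G=1$ for each $w$. In Model II, $W\perp Y\mid S,X,G=0$ and $G\perp Y\mid S,X$.

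An *index function* is a function of $(w,s,x)$ in Model I and of $(s,x)$ in Model II. It can be evaluated for units in either sample. The conditional mean $\mu$ and variance $\sigma^2$ of $Y$ given $D$ in the observational sample are index functions. Let $p_w$ be the density of $S$ given $(X=x,W=w,G=0)$, and define
$$q=\frac{p(s,W=w\mid x,G=1)}{p_w},\qquad \alpha=\frac{2w-1}{\pi q}\qquad\text{in Model I},$$
$$q=\frac{p(s\mid x,G=1)}{p_0+p_1},\qquad \alpha=\frac{p_1-p_0}{\pi q\,(p_0+p_1)}\qquad\text{in Model II}.$$
In both models, let
$$\zeta=\frac{1-G}{\pi}\,\frac{\gamma(X)}{1-\gamma(X)}\,\frac{W-e(X)}{e(X)(1-e(X))},\qquad \omega=\zeta-G\alpha .$$
For an index function $h$, put $\bar h_w(x)=\mathbb E[h\mid W=w,X=x,G=0]$. Direct integration gives
$$\tau_P(h):=\mathbb E[\bar h_1-\bar h_0\mid G=1]=\mathbb E[\zeta h]=\mathbb E[G\alpha h],\qquad\text{so}\qquad \mathbb E[\omega h]=0.\tag{2.1}$$
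Let $\psi_h=\zeta(h-\bar h_W)+(G/\pi)(\bar h_1-\bar h_0-\tau_P(h))$. In this notation $\tau_1=\tau_P(\mu)$, and the efficient influence function in Theorem 3.1 of the published version of CR is
$$\psi=G\alpha(Y-\mu)+\psi_\mu .$$
Their bound is $\mathbb E\psi^2=\mathbb E[G\sigma^2\alpha^2]+\mathbb E\psi_\mu^2$.

### 2.4. Many Short-Term Outcomes

Let $\phi$ be a known vector of $d\ge0$ index functions, which we call the dictionary. In the leading case, it lists the short-term outcomes. The constant $K$ below does not depend on $n$.

**Assumption 2.2 (Overlap and Moments).** The functions $\gamma,e,q$ take values in $[1/K,1-1/K]$, and $\mathbb E\mu^4\le K$. On $G=1$, we have $\sigma^2\ge1/K$ and $\mathbb E[(Y-\mu)^4\mid D]\le K$.

**Assumption 2.3 (Dictionary).** We have $d\le Kn$. For every unit vector $v$, $\mathbb E(\phi^\top v)^2\ge1/K$ and $\mathbb E\exp\{(\phi^\top v)^2/K^2\}\le2$.

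**Assumption 2.4 (Limited Dependence on Covariates).** We have $\mathbb E\|\mathbb E[\phi\phi^\top\mid Z]\|\le K$.

The dictionary may be whitened, so Assumption 2.3 permits strong correlation among the short-term outcomes. Assumption 2.4 rules out a dictionary containing many functions of the covariates alone.

Fix $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(\log n)$, for instance $\varepsilon_n=(\log n)^{-10}$.

**Definition 2.1 (Local Model).** The set $\mathcal N_n$ consists of the distributions $P'$ consistent with Assumption 2.1 such that:

1. $|dP'_D/dP_D-1|\le\varepsilon_n$, $|\sigma'/\sigma-1|\le\varepsilon_n$, and $\mathbb E'[(Y-\mu')^4\mid D]\le2K$ on $G=1$.
2. $\mu'=\mu+\phi^\top\beta+\rho$ for a vector $\beta$ and an index function $\rho$ with $\|\beta\|\le\varepsilon_n$ and $\|\rho\|_4\le\varepsilon_n$.
3. $\|\omega'-\omega\|_2\|\rho\|_2+\|\zeta'-\zeta\|_2\max_w\|\bar\mu'_w-\bar\mu_w\|_2\le\varepsilon_n/\sqrt n$.

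Condition 3 is a product-rate condition of the kind used by Chernozhukov et al. (2018). It is imposed on $\rho$ and not on $\phi^\top\beta$. No functional form is imposed on $\mu$.

## 3. Semiparametric Efficiency

The notation of Section 2 lets us treat the two models together. We first state the bound and then give an estimator that attains it.

### 3.1. The Efficiency Bound

Let $f=G\phi/\sigma$, $A=\mathbb E_n[ff^\top]$, and $A_i=A-f_if_i^\top/n$. For $\eta>0$, define
$$R=(A+\eta I)^{-1},\qquad R_i=(A_i+\eta I)^{-1},\qquad c_\eta=n^{-1}\phi^\top\mathbb E[R_1]\,\phi .$$
We assume that $d/n\to\kappa$, $\pi\to\pi_\infty$, $\mathbb E\psi^2\to V^*$, and that $\mathbb E[\omega^2c_\eta]$ converges for each $\eta>0$. This can always be arranged along a subsequence, since the last quantity is bounded and Lipschitz in $\eta$ away from zero. Set
$$V=V^*+\lim_{\eta\downarrow0}\lim_{n\to\infty}\mathbb E[\omega^2c_\eta]\in[0,\infty].\tag{3.1}$$

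**Theorem 3.1.** *Suppose that Assumptions 2.1 to 2.4 hold in Model I or Model II. Let $\ell(x)\ge0$ be a bounded, continuous, nondecreasing function of $|x|$. Then*
$$\lim_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P'\in\mathcal N_n}\mathbb E'\ell\big(\sqrt n(\hat\tau-\tau_1')\big)=\mathbb E\,\ell(\sqrt V N),$$
*where the infimum is over all estimators and the right side is $\sup\ell$ if $V=\infty$. For any fixed $r<1/2$, the equality remains true if $\mathcal N_n$ is further restricted by $\|\mu'-\mu\|_2\le n^{-r}$.*

**Corollary 3.1.** *Under Assumptions 2.1 to 2.3, $V=V^*$ if and only if $\kappa=0$. If $\kappa<\pi_\infty$, then $V-V^*\ge\kappa/\{C(\pi_\infty-\kappa)\}$, where $C$ depends only on $K$. If $\kappa\ge\pi_\infty$, then $V=\infty$.*

The bound has a closed form under the weak dependence condition of Bai and Zhou (2008),
$$\sup_{\|M\|\le1}\operatorname{Var}(\phi^\top M\phi)=o(n^2).\tag{3.2}$$
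For example, suppose that the law of $\phi$ given $Z$ is within constant factors of the law of $d\le Kn$ independent, standardized, uniformly sub-Gaussian variables. Then (3.2) holds, as do Assumptions 2.3 and 2.4 for a suitable $K$.

**Corollary 3.2.** *Suppose that Assumptions 2.1 to 2.3 and (3.2) hold and that $\kappa<\pi_\infty$. Let $c^*_n\ge0$ solve $\mathbb E[Gc^*_n/(\sigma^2+c^*_n)]=d/n$. Then $V=V^*+\lim_nc^*_n\,\mathbb E\omega^2$. If $\sigma^2$ is a fixed constant, then*
$$V=V^*+\frac{\sigma^2\kappa}{\pi_\infty-\kappa}\,\lim_n\mathbb E[G\alpha^2+\zeta^2].$$

**Remark 3.1.** Least squares is classically shown to be minimax by means of a diffuse prior on $\beta$ (see, e.g., Mourtada, 2022). That argument leaves open whether shrinkage, or a good preliminary estimate of $\mu$, could restore $V^*$. The last sentence of Theorem 3.1 shows that neither can.

**Remark 3.2.** The additional variance comes from joint uncertainty about the regression and the design. If $P'_D=P_D$ were known, then $\tau_1+\mathbb E_n\psi$, computed at $P$, would be unbiased for $\tau_1'$ and would attain $V^*$. By Lemma A.1, the bias of this estimator on $\mathcal N_n$ is $O(\varepsilon_n^2)$. It therefore also attains $V^*$ if $\varepsilon_n=o(n^{-1/4})$, so some lower limit on $\varepsilon_n$ is needed.

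**Remark 3.3.** CR show that $\psi$ is the only influence function for $\tau_1$. When $\kappa>0$, no estimator is asymptotically linear with this influence function uniformly over $\mathcal N_n$, because its limiting variance would be $V^*<V$.

### 3.2. An Efficient Estimator

Let $\tilde\mu,\tilde\alpha,\tilde\sigma,\tilde\zeta,\tilde m_w$ be pilot versions of $\mu,\alpha,\sigma,\zeta,\bar\mu_w$. They take the same arguments as their targets, and $\tilde\zeta=0$ when $G=1$. Put $\tilde\omega=\tilde\zeta-G\tilde\alpha$. We treat the pilots as nonrandom, which covers estimates from an independent sample by conditioning.

Let $\hat\beta_{-i}$ be the minimum-norm minimizer over $b$ of $\sum_{j\ne i}G_j(Y_j-\tilde\mu_j-\phi_j^\top b)^2/\tilde\sigma_j^2$. With $\hat\mu_i=\tilde\mu_i+\phi_i^\top\hat\beta_{-i}$ and $\hat\pi=\mathbb E_nG$, define
$$\hat\tau=\mathbb E_n\Big[G\tilde\alpha(Y-\hat\mu)+\tilde\zeta(\hat\mu-\tilde m_W)+\frac G{\hat\pi}(\tilde m_1-\tilde m_0)\Big].$$
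Let $\hat\psi_i$ be the $i$th summand minus $G_i\hat\tau/\hat\pi$, and let $\hat V=\mathbb E_n\hat\psi^2$.

**Theorem 3.2.** *Suppose that Assumptions 2.1 to 2.3 hold, that $V<\infty$, and that:*

1. *$\tilde\omega$ is uniformly bounded, and $\|\tilde\omega-\omega\|_2$, $\|\tilde\sigma/\sigma-1\|_\infty$, and $\max_w\|\tilde m_w-\bar\mu_w\|_2$ tend to zero.*
2. *$\mu=\tilde\mu+\phi^\top\beta+\rho$, where $\beta$ is arbitrary and $\|\rho\|_4\to0$.*
3. *$\|\tilde\omega-\omega\|_2\|\rho\|_2+\|\tilde\zeta-\zeta\|_2\max_w\|\tilde m_w-\bar\mu_w\|_2=o(n^{-1/2})$.*

*Then $\sqrt n(\hat\tau-\tau_1)\Rightarrow\sqrt VN$, and $\hat V\to V$ in probability.*

**Remark 3.4.** If the dictionary approximates $\mu$ well enough, one may take $\tilde\mu=0$. Leaving out one unit at a time matters. With two-fold cross-fitting, least squares is underdetermined once $\kappa>\pi_\infty/2$, whereas the bound in Corollary 3.2 is finite for every $\kappa<\pi_\infty$.

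## 4. Conclusion

We have determined the efficiency bound for long-term treatment effects when the number of short-term outcomes is of at most the order of the sample size. The bound extends that of CR, and a leave-one-out version of their estimator attains it whenever it is finite.

Our results do not cover heavy-tailed dictionaries, dictionaries with proportionally many covariate terms, or neighborhoods whose radius is a small negative power of $n$. The estimator also requires consistent pilots for the weights, the conditional variance, and $\bar\mu_w$.

## References

Athey, S., Chetty, R. and Imbens, G. (2020a). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.

Athey, S., Chetty, R., Imbens, G. and Kang, H. (2020b). Estimating treatment effects using multiple surrogates. arXiv:1603.09326.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

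Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Cattaneo, M., Jansson, M. and Newey, W. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113.

Chen, J. and Ritzwoller, D. (2023). Semiparametric estimation of long-term treatment effects. *J. Econometrics* 237. First version 2021, arXiv:2107.14405.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

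El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Hung, T.-C. and Chen, Y.-C. (2026). The proximal surrogate index. arXiv:2601.17712.

Imbens, G., Kallus, N., Mao, X. and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.

Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator. arXiv:2205.10198.

Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

Kawato, K. (2026). What should an experiment measure? arXiv:2611.30599.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

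Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge Univ. Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Yadlowsky, S. (2022). Explaining practical differences between treatment effect estimators with high dimensional asymptotics. arXiv:2203.12538.

## Appendix A: Proofs for Results in the Main Text

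### A.1. Preliminary Results

We use the Efron–Stein inequality and three published facts.

**(F1)** (Vershynin, 2012, Theorem 5.39 and Remark 5.40.) Let $x_1,\dots,x_k\in\mathbb R^p$ be i.i.d. and sub-Gaussian. With probability at least $1-2e^{-t}$,
$$\Big\|k^{-1}\sum_ix_ix_i^\top-\mathbb Exx^\top\Big\|\le C\Big\{\sqrt{(p+t)/k}+(p+t)/k\Big\},$$
where $C$ depends only on the sub-Gaussian constant.

**(F2)** (Bakry, Gentil and Ledoux, 2014, Chapters 4 and 5.) Under a density $e^{-U}$ with $\nabla^2U\succeq bI$, $b>0$, every $\Lambda$-Lipschitz function $F$ satisfies $\operatorname{Var}F\le\Lambda^2/b$ and $\mathbb Ee^{F-\mathbb EF}\le e^{\Lambda^2/(2b)}$.

**(F3)** (van der Vaart and Wellner, 1996, Theorem 3.11.5.) Suppose that a sequence of experiments satisfies $\log dQ_t/dQ_0=t\Delta_n-t^2J/2+o_p(1)$ for each $t\in\mathbb R$, with $\Delta_n\Rightarrow\sqrt JN$ under $Q_0$ and $J>0$. Then, for all statistics $T_n$ and real $k$,
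$$\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\mathbb E_{Q_t}\ell(T_n-tk)\ge\mathbb E\,\ell(kN/\sqrt J).$$

By Assumption 2.2, the functions $\alpha,\zeta,\sigma,1/\sigma$ are bounded. Moreover, $\mathbb Eh^2$, $\mathbb E[Gh^2]$, and $\mathbb E[\omega^2h^2]$ are within constant factors of one another for every index function $h$.

Consider any design law with density at most $2$ relative to $P_D$. By (F1), $\|\mathbb E_n\phi\phi^\top\|$ has bounded moments of every order. There is also a constant $L$ such that the event
$$\mathcal E=\{\|\mathbb E_n\phi\phi^\top\|\le L,\ \|A\|\le L\}$$
has probability at least $1-2e^{-n}$. We often use the inequalities
$$\|\mathbb E_n[k\phi]\|^2\le\|\mathbb E_n\phi\phi^\top\|\,\|k\|_n^2,\qquad\|\phi_i\|^2\le n\|\mathbb E_n\phi\phi^\top\|.\tag{A.1}$$
With $\nu_i=f_i^\top R_if_i/n$, the Sherman–Morrison formula gives
$$R=R_i-\frac{R_if_if_i^\top R_i}{n(1+\nu_i)},\qquad R\phi_i=\frac{R_i\phi_i}{1+\nu_i}.\tag{A.2}$$

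**Lemma A.1.** *(a) Any law of the recorded data with $\gamma,e\in(0,1)$ and $0<q\le1$ is consistent with Assumption 2.1.*

*(b) Suppose that $P$ satisfies the overlap conditions and that $|dP'_D/dP_D-1|\le\epsilon$, with $\epsilon$ sufficiently small. Then $\|\omega'-\omega\|_\infty\le C\epsilon$, and every index function $h$ satisfies*
$$\|\bar h'_w-\bar h_w\|_2+|\tau_{P'}(h)-\tau_P(h)|+\|\psi'_h-\psi_h\|_2\le C\epsilon\|h\|_2,$$
$$|\tau_{P'}(h)-\tau_P(h)-\mathbb E'\psi_h|\le C\epsilon^2\|h\|_2 .$$

*Proof.* (a) Given $X$, let $r_w=qp_w\le p_w$, so that $\int r_0+\int r_1=1$. Independently of $G$, draw a type $T$ with $P(T=w)=\int r_w$. Given $T=w$, draw $S(w)$ with density proportional to $r_w$, and $S(1-w)$ with density proportional to $p_{1-w}-r_{1-w}$. Then $S(w)$ has density $p_w$ given $X$. Draw each $Y(w)$ independently from the observational conditional law of $Y$ at $(w,S(w),X)$. Set $W=T$ if $G=1$, and randomize $W$ with probability $e(X)$ otherwise. This construction reproduces the recorded data and satisfies each required independence.

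(b) Every marginal and conditional density of the design changes by a factor $1+O(\epsilon)$, which gives the first-order bounds. By (2.1),
$$\tau_{P'}(h)-\tau_P(h)=\frac\pi{\pi'}\mathbb E'\psi_h+\mathbb E'\Big[\Big(\zeta'-\frac\pi{\pi'}\zeta\Big)(\bar h'_W-\bar h_W)\Big].$$
Since $\mathbb E\psi_h=0$, we have $|\mathbb E'\psi_h|\le C\epsilon\|h\|_2$. The last bound follows. ∎

**Lemma A.2.** *Fix $\eta>0$ and let $|dP'_D/dP_D-1|\le\epsilon\le1$. Let $F$ be either*

*(a) $(\mathbb E_nk_1\phi)^\top R\,(\mathbb E_nk_2\phi)$, for uniformly bounded functions $k_1,k_2$ of $D$, or*

*(b) $\operatorname{tr}(MR)$ or $\operatorname{tr}(MR_1)$, for a fixed $M\succeq0$ with bounded trace.*

*Then $\mathbb E'(F-\mathbb EF)^2\le C_\eta(n^{-1}+\epsilon^2)$.*

*Proof.* Let $F_i$ be $F$ with the terms of unit $i$ deleted. In case (a), let $x_1,x_2$ be the two averages after this deletion. By (A.2),
$$n|F-F_i|\le C\{1+(\phi_i^\top R_ix_1)^2+(\phi_i^\top R_ix_2)^2+\phi_i^\top R_i\phi_i/n\}.$$
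In case (b), $n|F-F_i|\le f_i^\top R_iMR_if_i$, and similarly when unit 1 is also deleted.

The vector $\phi_i$ is sub-Gaussian and independent of $R_i,x_1,x_2$. Hence $F-F_i$ has $L^2$ norm at most $C_\eta/n$ whenever the units are independent and each has law $P$ or $P'$. The Efron–Stein inequality bounds the variance of $F$ by $C_\eta/n$. Changing the law of unit $i$ from $P$ to $P'$ changes the mean of $F$ by at most $\epsilon$ times the mean of $|F-F_i|$. Summing over $i$ gives $|\mathbb E'F-\mathbb EF|\le C_\eta\epsilon$. ∎

Applying case (b) conditionally on $D_1$, with $M=\phi_1\phi_1^\top/\|\phi_1\|^2$, gives
$$\mathbb E\{\phi_1^\top R_1\phi_1/n-c_\eta(D_1)\}^2\le C_\eta/n.\tag{A.3}$$

For fixed $\eta$, let $c=\min(c_\eta,L/\eta)$. Since $c_\eta\le\|\phi\|^2/(n\eta)$, we have $\|c-c_\eta\|_2\to0$. Define
$$\rho_\eta=(\sigma^2+c)\alpha,\qquad a=G\rho_\eta/\sigma,\qquad g=\zeta\phi-af=\omega(1+Gc/\sigma^2)\phi,\qquad\hat g=\mathbb E_ng,$$
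and let $U_\eta=\mathbb E[G\sigma^2\alpha^2]+\mathbb E[\omega^2c_\eta]$.

**Lemma A.3.** *Fix $\eta>0$ and a sequence $\epsilon\to0$. Uniformly over design laws with $|dP'_D/dP_D-1|\le\epsilon$,*
$$2\mathbb E[\sigma\alpha a]-\|a\|_n^2+\hat g^\top R\hat g=U_\eta+o_p(1),\tag{A.4}$$
$$\|a+f^\top R\hat g\|_n^2+\eta\|R\hat g\|^2=U_\eta+o_p(1).\tag{A.5}$$

*Proof.* Let $\check g=n^{-1}\sum_i\omega_i(1+\nu_i)\phi_i$. Under $P$, (A.1) and (A.3) give $\|\check g-\hat g\|\to0$ in probability. The convergence also holds in $L^2$, because all moments are bounded.

By (A.2), $R\check g=n^{-1}\sum_i\omega_iR_i\phi_i$. By (2.1), $\mathbb E[\omega\phi]=0$, so $\mathbb E[k_j\phi_j^\top R_i\phi_i\omega_i]=0$ for $j\ne i$ and any bounded function $k$ of $D$. It follows that $\mathbb E[(\mathbb E_nk\phi)^\top R\check g]=\mathbb E[k\omega c_\eta]$. Lemma A.2 now gives, under $P'$,
$$(\mathbb E_nk\phi)^\top R\hat g=\mathbb E[k\omega c]+o_p(1).$$
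Write $y=c/\sigma^2$. Up to $o_p(1)$ terms, we obtain
$$\hat g^\top R\hat g=\mathbb E[\zeta^2c]+\mathbb E[G\sigma^2\alpha^2y(1+y)],\qquad(\mathbb E_naf)^\top R\hat g=-\mathbb E[G\sigma^2\alpha^2y(1+y)],$$
and $\|a\|_n^2=\mathbb E[G\sigma^2\alpha^2(1+y)^2]$. The left side of (A.5) equals $\|a\|_n^2+2(\mathbb E_naf)^\top R\hat g+\hat g^\top R\hat g$. Both claims follow by substitution. ∎

### A.2. Proof of Theorem 3.1

Given the design, the least favorable perturbation of $\mu$ is close to $\rho_\eta+\phi^\top R\hat g$. This direction depends on the sample, so it does not define a submodel. We instead perturb the design law with latent vectors, and construct a combination of them whose posterior mean is a polynomial approximation to $A^{-1}\hat g$. We then show that the resulting mixture is locally asymptotically normal.

Fix a positive integer $m$ and set $\eta=L/m$. Constants in this subsection may depend on $m$ and on a fixed local parameter $t$. We work along a subsequence on which the minimax risk tends to its lower limit, and pass to further subsequences as needed. In particular, we assume that $\mathbb E\psi_\mu^2\to J_D$. Put
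$$\theta=\varepsilon_n/(\log n)^2,\qquad\lambda=(\log n/\theta)^2=n^{o(1)}.$$

*The Prior.* Let $\chi$ be a smooth bounded function with bounded first and second derivatives and with $\chi(x)=x$ on $[-1,1]$. Let $\chi_\theta(x)=\theta\chi(x/\theta)$. For $u=(u_1,\dots,u_m)\in(\mathbb R^d)^m$, define
$$\Phi_u(D)=\sum_{k=1}^m\Big\{\chi_\theta(g^\top u_k)-\tfrac12\chi_\theta(f^\top u_k)^2\Big\},\qquad\Lambda_u(Z)=\log\mathbb E[e^{\Phi_u}\mid Z].$$
Let $dP_u=e^{\Phi_u-\Lambda_u}dP$, with expectation $\mathbb E_u$. This density is $1+O(\theta)$ uniformly. It changes neither the law of $Z$ nor the law of $Y$ given $D$. The prior $\Pi$ has density proportional to
$$\exp\Big\{-\frac{n\lambda}2\sum_kk\|u_k\|^2+n\,\mathbb E\Lambda_u\Big\}.$$
Until the end of the lower bound, probability statements refer to drawing $u$ from $\Pi$ and then $n$ units from $P_u$. Let $\mathcal D=(D_1,\dots,D_n)$. The posterior of $u$ depends only on $\mathcal D$ and is proportional to
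$$\exp\Big\{-\frac{n\lambda}2\sum_kk\|u_k\|^2+n\,\mathbb E_n\Phi_u-n(\mathbb E_n-\mathbb E)\Lambda_u\Big\}.\tag{A.6}$$

Both $f$ and $g$ are bounded multiples of $\phi$. For any direction $x=(x_1,\dots,x_m)$, we therefore have
$$|\partial_x\Phi_u|^2\le C\sum_k(\phi^\top x_k)^2,\qquad|\partial_x^2\Phi_u|\le C\theta^{-1}\sum_k(\phi^\top x_k)^2 .$$
With $\Gamma=\|\mathbb E[\phi\phi^\top\mid Z]\|$, it follows that $\|\nabla\Lambda_u\|^2\le C\Gamma$ and $\|\nabla^2\Lambda_u\|\le C\Gamma/\theta$. By Assumption 2.4, (F2) applies to $\Pi$ with $b=n\lambda/2$ for large $n$. It applies to the posterior, with the same $b$, on $\mathcal E\cap\{\mathbb E_n\Gamma\le\log n\}$. This event has probability tending to one.

Since $|\Lambda_u|\le1$, the prior is at most $e^{2n}$ times the Gaussian law obtained by dropping $n\mathbb E\Lambda_u$. Hence $\int e^{n\lambda\|u\|^2/4}d\Pi\le e^{2n}2^{md/2}$. Thus $\|u\|$ has bounded moments and $\Pi(\|u\|^2>C/\lambda)\le e^{-n}$. As $\theta^2\lambda=(\log n)^2$, sub-Gaussianity shows that the event
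$$\mathcal A=\Big\{\max_{i,k}\big(|g_i^\top u_k|+|f_i^\top u_k|+|\phi_i^\top u_k|\big)\le\theta\Big\}$$
fails with probability smaller than any power of $1/n$.

*The Posterior Mean.* The gradient of the logarithm of (A.6) has posterior mean zero. Writing $\bar u_k$ for the posterior mean of $u_k$, we obtain
$$(k\lambda I+A)\bar u_k=\hat g+\mathbb E\big[(\mathbb E_n\nabla_k\Phi_u-\hat g+Au_k)-(\mathbb E_n-\mathbb E)\nabla_k\Lambda_u\ \big|\ \mathcal D\big].$$
The first term in the conditional expectation vanishes on $\mathcal A$, and its fourth moment is polynomially bounded in $n$. The second term has mean square at most $C/n$, because the $Z_i$ are independent of $u$ and retain their original law. Therefore
$$\|\bar u_k-(k\lambda I+A)^{-1}\hat g\|=O_p(n^{-1/2}).$$

Let $p(x)=\{1-(1-x/L)^m\}/x$, a polynomial of degree $m-1$. Since $(1-y)^m\le1/(1+my)$ on $[0,1]$,
$$p(x)\ge1/(x+\eta)\quad\text{and}\quad xp(x)\le1\qquad\text{on }[0,L].\tag{A.7}$$
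A partial fraction expansion gives
$$\frac{p(x)}{\prod_{k=1}^m(1+x/(k\lambda))}=\sum_{k=1}^m\frac{b_k}{k\lambda+x},\qquad b_k=\frac{k\lambda\,p(-k\lambda)}{\prod_{j\ne k}(1-k/j)}=O(\lambda^m).$$
Let $v=\sum_kb_ku_k$, with posterior mean $\bar v$. Since $\lambda\to\infty$ and $\lambda^m=n^{o(1)}$,
$$\|\bar v-p(A)\hat g\|=o_p(1).\tag{A.8}$$
Let $\varsigma_n=\sum_kb_k^2/(n\lambda)\le n^{-1+o(1)}$. By (F2), with probability tending to one, every $x\in\mathbb R^d$ satisfies
$$\operatorname{Var}(x^\top v\mid\mathcal D)\le2\varsigma_n\|x\|^2,\qquad\mathbb E[e^{x^\top(v-\bar v)}\mid\mathcal D]\le e^{\varsigma_n\|x\|^2}.\tag{A.9}$$

*Information and Slope.* Define the directions $\delta_u=\rho_\eta+\phi^\top v$ and $\bar\delta=\rho_\eta+\phi^\top\bar v$, and let
$$J_n=\|a+f^\top\bar v\|_n^2,\qquad H_n=\mathbb E[\sigma\alpha a]+(\mathbb E_n\zeta\phi)^\top\bar v .$$
By (A.8), each is, up to $o_p(1)$, a bounded deterministic term plus terms $(\mathbb E_nk_1\phi)^\top\varphi(A)(\mathbb E_nk_2\phi)$ with $\varphi$ a fixed polynomial. The closed span of $\{1/(x+\eta'):\eta'>0\}$ in $C[0,L]$ is an algebra, and so equals $C[0,L]$ by the Stone–Weierstrass theorem. Lemma A.2, applied given $u$, thus shows that these terms concentrate at deterministic values. Along a subsequence, $J_n\to J$ and $H_n\to H$ in probability for constants $J$ and $H$.

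Next,
$$2H_n-J_n=2\mathbb E[\sigma\alpha a]-\|a\|_n^2+2\hat g^\top\bar v-\bar v^\top A\bar v.$$
By (A.7), $2p(x)-xp(x)^2\ge1/(x+\eta)$ on $[0,L]$. Together with (A.4) and (A.8), this gives
$$J_D+2H-J\ge V^*+\lim_n\mathbb E[\omega^2c_\eta].\tag{A.10}$$

*The Submodels.* Let $s_D=\psi_\mu1\{|\psi_\mu|\le\log n\}$. On $G=1$, let
$$Y^\circ=(Y-\mu)1\{|Y-\mu|\le\log n\},\qquad s_Y=\frac{Y^\circ-\mathbb E[Y^\circ\mid D]}{\mathbb E[(Y^\circ)^2\mid D]},$$
and set $s_Y=0$ on $G=0$. Then $|s_Y|\le C\log n$ and $\mathbb E[s_Y\mid D]=0$, while $\mathbb E[(Y-\mu)s_Y\mid D]=1$ on $G=1$. The fourth moment bound gives $j(D):=\mathbb E[s_Y^2\mid D]=(1+o(1))G/\sigma^2$ uniformly.

Define $P_{u,t}$ from $P_u$ as follows. Multiply the design density by $1+tn^{-1/2}(s_D-\mathbb E_us_D)$. Where $|\delta_u(D)|\le n^{1/8}$, multiply the conditional density of $Y$ by $1+tn^{-1/2}\delta_us_Y$. Elsewhere, shift $Y$ by $tn^{-1/2}\delta_u$. In either case, the new regression is $\mu+tn^{-1/2}\delta_u$.

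For $\|u\|\le1$ and large $n$, we claim that $P_{u,t}\in\mathcal N_n$. Its design density ratio is $1+O(\theta)$, so $0<q'\le1$ and Lemma A.1(a) applies. The conditional second and fourth central moments of $Y$ change by $O(n^{-3/8}\log n)$. We have $\beta=tv/\sqrt n$ and $\rho=t\rho_\eta/\sqrt n$, so that
$$\|\beta\|\le n^{-1/2+o(1)},\qquad\|\rho\|_\infty\le C/\sqrt n .$$
In particular, $\|\mu'-\mu\|_2\le n^{-r}$. Since $\zeta$ depends only on the law of $Z$, which $P_u$ preserves, $\|\zeta'-\zeta\|_2\le C\log n/\sqrt n$. Finally, $\|\omega'-\omega\|_2$ and $\|\bar\mu_w'-\bar\mu_w\|_2$ are $O(\theta)$ by Lemma A.1(b). The left side of condition 3 is thus $O(\theta\log n/\sqrt n)=o(\varepsilon_n/\sqrt n)$, which proves the claim.

*The Estimand.* Apply Lemma A.1(b) to the pair $(P_u,P_{u,t})$ and then to the pair $(P,P_u)$. Uniformly over $\|u\|\le1$,
$$\tau_1(P_{u,t})=\mathbb E_u[\zeta\mu]+tn^{-1/2}\{J_D+\mathbb E_u[\zeta\delta_u]\}+o(n^{-1/2}).$$
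For a function $k$ of $D$, the map $u\mapsto\mathbb E_uk$ has derivative $\mathbb E_u[k(\partial_x\Phi_u-\partial_x\Lambda_u)]$, and so is $C\|k\|_2$-Lipschitz. By (F2), $\mathbb E_u[\zeta\mu]$ and $\mathbb E_us_D$ have prior variances $O(1/(n\lambda))=o(1/n)$. Denote their prior means by $\tau^\circ$ and $s^\circ$.

Given $u$, the variable $(\mathbb E_n\zeta\phi)^\top v$ has mean $\mathbb E_u[\zeta\phi^\top v]$ and variance $O(\|v\|^2/n)$. Given $\mathcal D$, it has mean $(\mathbb E_n\zeta\phi)^\top\bar v$ and variance $o_p(1)$, by (A.9). Also, $\mathbb E_u[\zeta\rho_\eta]=\mathbb E[\sigma\alpha a]+o(1)$ by (2.1). Hence $\mathbb E_u[\zeta\delta_u]=H+o_p(1)$, and
$$\sqrt n\{\tau_1(P_{u,t})-\tau^\circ\}\to t(J_D+H)\quad\text{in $\Pi$-probability}.\tag{A.11}$$

*Local Asymptotic Normality.* Let $Q_t=\int P_{u,t}^n\,d\Pi(u)$ and $\Delta_D=\sqrt n(\mathbb E_ns_D-s^\circ)$. Conditional on $u$, a Taylor expansion and the Lindeberg theorem apply to the design likelihood ratio of $P_{u,t}^n$ to $P_u^n$. Since $\sqrt n(\mathbb E_us_D-s^\circ)=o_p(1)$, its logarithm is $t\Delta_D-t^2J_D/2+o_p(1)$, and $\Delta_D\Rightarrow\sqrt{J_D}N$.

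Let $\mathcal G$ be the event that this remainder is at most $\iota_n$ in absolute value and that $\max_i|\delta_u(D_i)|\le n^{1/8}$. It depends only on $(u,\mathcal D)$. The maximum is $O(\lambda^m)$ on $\mathcal A$, so $\mathcal G$ has probability tending to one if $\iota_n\to0$ slowly enough. The maximum also has mean $O(\lambda^m)$. By Jensen's inequality, $\max_i|\bar\delta(D_i)|\le n^{1/8}$ with probability tending to one.

Define
$$\mathcal L(\delta)=\prod_i\{1+tn^{-1/2}\delta(D_i)s_{Y,i}\},\qquad\mathcal M=\int1_{\mathcal G}\,\mathcal L(\delta_u)\,d\Pi(u\mid\mathcal D).$$
Discarding the mass outside $\mathcal G$ gives
$$dQ_t/dQ_0\ge\exp(t\Delta_D-t^2J_D/2-\iota_n)\,\mathcal M.\tag{A.12}$$

Write $\langle\delta,\delta'\rangle=\mathbb E_n[j\delta\delta']$, so that $\langle\bar\delta,\bar\delta\rangle=J+o_p(1)$. Uniformly over $\delta,\delta'$ bounded by $n^{1/8}$ at the sample points,
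$$\mathbb E[\mathcal L(\delta)\mathcal L(\delta')\mid\mathcal D]=\prod_i(1+t^2j_i\delta_i\delta_i'/n)=\exp\{t^2\langle\delta,\delta'\rangle+o(1)\}.$$
For such $\delta'$, (A.1) gives $\|\mathbb E_n[j\delta'\phi]\|^2\le Cn^{1/4}$ on $\mathcal E$. By (A.9), $\langle\delta_u,\delta'\rangle$ then has posterior variance $o(1)$, and
$$\int e^{t^2\langle\delta_u,\delta'\rangle}d\Pi(u\mid\mathcal D)\le e^{t^2\langle\bar\delta,\delta'\rangle+o(1)} .$$
Applying this inequality to each of the two integrals in $\mathcal M^2$ gives $\mathbb E[\mathcal M^2\mid\mathcal D]\le e^{t^2J}+o_p(1)$. The variance bound gives $\mathbb E[\mathcal M\mathcal L(\bar\delta)\mid\mathcal D]\ge e^{t^2J}-o_p(1)$. Since $\mathbb E[\mathcal L(\bar\delta)^2\mid\mathcal D]=e^{t^2J}+o_p(1)$, we conclude that $\mathcal M-\mathcal L(\bar\delta)=o_p(1)$.

Let $\Delta_Y=\sqrt n\,\mathbb E_n[\bar\delta s_Y]$. Given $\mathcal D$, this is a sum of independent, centered, uniformly small terms with total variance $J+o_p(1)$. Hence $\log\mathcal L(\bar\delta)=t\Delta_Y-t^2J/2+o_p(1)$, and $\Delta=\Delta_D+\Delta_Y\Rightarrow\sqrt{J_D+J}\,N$. By (A.12),
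$$dQ_t/dQ_0\ge X_n-o_p(1),\qquad X_n=\exp\{t\Delta-t^2(J_D+J)/2\}.$$
The left side has mean at most one, and $X_n$ converges in distribution to a variable $X_\infty$ with mean one. For each constant $M$, it follows that
$$\mathbb E(dQ_t/dQ_0-X_n\wedge M)^+\le1-\mathbb E(X_\infty\wedge M)+o(1).$$
Letting $M\to\infty$ shows that $dQ_t/dQ_0=X_n+o_p(1)$.

*The Lower Bound.* The loss is bounded and uniformly continuous. By (A.11), for each finite $\mathcal T$, the maximum risk of any estimator over $\mathcal N_n$ is at least
$$\max_{t\in\mathcal T}\mathbb E_{Q_t}\ell\big(\sqrt n(\hat\tau-\tau^\circ)-t(J_D+H)\big)-o(1).$$
By (F3), the limiting minimax risk is at least that of a centered normal variable with variance
$$\frac{(J_D+H)^2}{J_D+J}\ge J_D+2H-J .$$
If $J_D+J=0$, give the statistician an additional independent observation $t\iota+N$ and let $\iota\downarrow0$. This yields the same bound $J_D+2H-J$. Now apply (A.10) and let $m\to\infty$.

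*The Upper Bound.* There is nothing to prove if $V=\infty$. Otherwise, consider any sequence $P'\in\mathcal N_n$. It satisfies Assumptions 2.2 and 2.3 with a larger constant. By Lemma A.1(b), $\mathbb E'\psi'^2\to V^*$, and the features of $P$ satisfy the conditions of Theorem 3.2 as pilots for $P'$.

With $\Omega=\mathbb E[\omega^2\phi\phi^\top]$, we have $\mathbb E[\omega^2c_\eta]=\mathbb E\operatorname{tr}(\Omega R_1)/n$. For fixed $\eta$, replacing $\Omega$ and $\sigma$ by $\Omega'$ and $\sigma'$ changes this quantity by $O(\varepsilon_n)$. Replacing the sampling law changes it by $o(1)$, by Lemma A.2(b). Thus $P'$ has the same bound $V$. Theorem 3.2, proved independently in Appendix A.4, gives $\sqrt n(\hat\tau-\tau_1')\Rightarrow\sqrt VN$ under $P'$. As the sequence was arbitrary, the upper bound follows. ∎

### A.3. Proofs of Corollaries 3.1 and 3.2

Let $s_\eta=\mathbb E\operatorname{tr}R_1/n$. The quantities $s_\eta$, $\mathbb Ec_\eta$, $\mathbb E\nu_1$, and $\mathbb E[\omega^2c_\eta]$ are within factors of one another that depend only on $K$. Taking the trace of $(A+\eta I)R=I$ and using (A.2) gives
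$$\frac dn=\frac\eta n\,\mathbb E\operatorname{tr}R+\mathbb E\frac{\nu_1}{1+\nu_1},\qquad0\le\frac1n\mathbb E\operatorname{tr}R\le s_\eta.\tag{A.13}$$

If $\kappa=0$, then $s_\eta\le d/(n\eta)\to0$, so $V=V^*$. Now suppose that $V<\infty$. Since $\nu_1=0$ on $G_1=0$, Jensen's inequality bounds $\mathbb E[\nu_1/(1+\nu_1)]$ by $\pi Cs_\eta/(1+Cs_\eta)$. Letting $n\to\infty$ and then $\eta\downarrow0$ in (A.13), we obtain
$$\kappa\le\pi_\infty\frac{C(V-V^*)}{1+C(V-V^*)}$$
for a possibly larger $C$. This proves Corollary 3.1.

Under (3.2), $\|c_\eta-\mathbb Ec_\eta\|_2\to0$. Let $\Psi(x)=\mathbb E[Gx/(\sigma^2+x)]$. By (A.3) and (A.13),
$$0\le\Psi(c_n^*)-\Psi(\mathbb Ec_\eta)+o(1)\le C\eta\,\mathbb Ec_\eta .$$
We have $\Psi(x)\ge\pi x/(K+x)$ and $\Psi(c_n^*)\to\kappa<\pi_\infty$. Hence $\limsup_nc_n^*$ and $\limsup_n\mathbb Ec_\eta$ are bounded uniformly in $\eta$. The derivative of $\Psi$ is bounded away from zero on bounded sets, so $\mathbb Ec_\eta=c_n^*+O(\eta)+o(1)$. Substitution into (3.1) proves Corollary 3.2. ∎

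### A.4. Proof of Theorem 3.2

We first show that a finite bound forces every leave-one-out regression to be well conditioned.

**Lemma A.4.** *If $V<\infty$, then $\lim_{M\to\infty}\limsup_nP\{\min_i\lambda_{\min}(A_i)<1/M\}=0$.*

*Proof.* As in Appendix A.3, there is $s\ge1$ such that, for each $\eta$ and all large $n$, $\mathbb E\nu_1\le s$ and $\mathbb E\operatorname{tr}R\le sn$. Fix $\iota\in(0,1)$ and put
$$b=\frac{\iota}{2(s+\iota)},\qquad\vartheta=\iota b^2,\qquad\eta=\frac{\iota\vartheta b}{2s},\qquad k=\lfloor\vartheta n\rfloor .$$
Let $A^\circ=n^{-1}\sum_{i>k}f_if_i^\top$. We show that $A^\circ$ has few small eigenvalues, and then use the first $k$ units to cover their eigenspace.

The matrix $\mathsf H=(f_i^\top Rf_j/n)_{i,j\le n}$ satisfies $0\preceq\mathsf H\preceq I$ and $\mathsf H_{ii}=\nu_i/(1+\nu_i)$. Consider its leading $k\times k$ block. By Markov's inequality, the expected number of diagonal entries above $1-2b$ is at most $\iota\vartheta n$. By exchangeability, its off-diagonal part has expected squared Frobenius norm at most $\vartheta^2n$. That part therefore has, in expectation, at most $\vartheta^2n/b^2=\iota\vartheta n$ eigenvalues above $b$. By Weyl's inequality, the block has in expectation at most $2\iota\vartheta n$ eigenvalues above $1-b$.

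The block has the same nonzero eigenvalues as $R^{1/2}(A-A^\circ)R^{1/2}$. Hence
$$x^\top(A^\circ+\eta I)x\ge b\,x^\top(A+\eta I)x$$
on a subspace with expected codimension at most $2\iota\vartheta n$. The matrix $A+\eta I$ has at most $(2\eta/b)\operatorname{tr}R$ eigenvalues below $2\eta/b$, and this count has mean at most $\iota\vartheta n$. The number $N^\circ$ of eigenvalues of $A^\circ$ below $\eta$ thus satisfies $\mathbb EN^\circ\le3\iota\vartheta n$.

By (F1), there is $c_0>0$, depending only on $K$, with the following property for large $k$. For any fixed subspace of dimension at most $2c_0k$ and any $k-1$ independent units, $\sum_j(f_j^\top x)^2\ge c_0k\|x\|^2$ on that subspace with probability at least $1-2e^{-c_0k}$.

Condition on the units after the first $k$, and suppose that $N^\circ\le c_0k$. This fails with probability at most $3\iota/c_0+o(1)$. For each $i\le n$, let $E_i$ be spanned by the eigenvectors of $n^{-1}\sum_{j>k,\,j\ne i}f_jf_j^\top$ with eigenvalues below $\eta$. Its dimension is at most $N^\circ+1$. By a union bound, with probability tending to one,
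$$n^{-1}\sum_{j\le k,\,j\ne i}(f_j^\top x)^2\ge\tfrac12c_0\vartheta\|x\|^2\qquad\text{for all $i$ and all $x\in E_i$}.$$
Decompose a unit vector as $x=x'+x''$, with $x'\in E_i$ and $x''\perp E_i$. On $\mathcal E$,
$$(x^\top A_ix)^{1/2}\ge\max\Big\{\sqrt\eta\,\|x''\|,\ \sqrt{c_0\vartheta/2}\,\|x'\|-\sqrt L\,\|x''\|\Big\}.$$
The right side exceeds a positive constant that does not depend on $n$, $i$, or $x$. Since $\iota$ was arbitrary, the lemma follows. ∎

It now suffices to work on $\mathcal E_M=\mathcal E\cap\{\min_i\lambda_{\min}(A_i)\ge1/M\}$. Constants $C_M$ below do not depend on $\eta$. Define $\tilde f,\tilde A,\tilde A_i$ with $\tilde\sigma$ in place of $\sigma$, and let $\tilde\nu_i=\tilde f_i^\top\tilde A_i^{-1}\tilde f_i/n$. On $\mathcal E_M$, for large $n$, $\lambda_{\min}(\tilde A_i)\ge1/(2M)$ and $\tilde\nu_i\le C_M$.

*Decomposition.* We have
$$\hat\tau=\mathbb E_n[G\tilde\alpha(Y-\mu)]+\mathbb E_n[\tilde\omega(\hat\mu-\mu)]+\mathbb E_n\big[\tilde\zeta(\mu-\tilde m_W)+(G/\hat\pi)(\tilde m_1-\tilde m_0)\big].$$
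The population counterpart of the last average is
$$\tau_1+\mathbb E[(\tilde\zeta-\zeta)(\bar\mu_W-\tilde m_W)]=\tau_1+o(n^{-1/2}).$$
Condition 1 and the fourth moment bound on $\mu$ give $\|\tilde\zeta(\mu-\tilde m_W)-\zeta(\mu-\bar\mu_W)\|_2\to0$. By Chebyshev's inequality and $\hat\pi/\pi\to1$, the last average therefore equals $\tau_1+\mathbb E_n\psi_\mu+o_p(n^{-1/2})$.

Let $\xi=G(Y-\mu)/\sigma$ and $\varrho=G\rho/\tilde\sigma$. Least squares reproduces $\phi^\top\beta$ exactly, so
$$\hat\mu_i-\mu_i=\frac1n\sum_{j\ne i}\phi_i^\top\tilde A_i^{-1}\tilde f_j\Big(\frac{\sigma_j}{\tilde\sigma_j}\xi_j+\varrho_j\Big)-\rho_i.\tag{A.14}$$

*Approximation Error.* By (2.1), $\mathbb E_n[\tilde\omega\rho]$ has mean $\mathbb E[(\tilde\omega-\omega)\rho]=o(n^{-1/2})$. Its variance is $o(1/n)$.

For the term in $\varrho$, let $\tilde A_{\mathcal J}$ be $\tilde A$ with a set $\mathcal J$ of units deleted. Define
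$$\eta_{\mathcal J}=\Big(\frac1{2M}-\lambda_{\min}(\tilde A_{\mathcal J})\Big)^+,\qquad\tilde\beta_{\mathcal J}=(\tilde A_{\mathcal J}+\eta_{\mathcal J}I)^{-1}\frac1n\sum_{j\notin\mathcal J}\tilde f_j\varrho_j .$$
These vectors are defined for every sample and satisfy $\|\tilde\beta_{\mathcal J}\|^2\le2M\|\varrho\|_n^2$. On $\mathcal E_M$, the term to be bounded is $n^{-1}\sum_iz_i^\top\tilde\beta_i$, where $z=\tilde\omega\phi$. We have
$$(\tilde A_1+\eta_1I)(\tilde\beta_1-\tilde\beta_{12})=n^{-1}\tilde f_2(\varrho_2-\tilde f_2^\top\tilde\beta_{12})+(\eta_{12}-\eta_1)\tilde\beta_{12}.$$
Moreover, $0\le\eta_{12}-\eta_1\le(\tilde f_2^\top x)^2/n$, where $x$ is a unit eigenvector for the smallest eigenvalue of $\tilde A_{12}$. Unit 2 is independent of $x$ and $\tilde\beta_{12}$, and $\mathbb E\|\phi\|^4\le Cn^2$. Hence
$$\mathbb E\|\tilde\beta_1-\tilde\beta_{12}\|^2\le C_M\|\rho\|_4^2/n .$$
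Let $z^\circ=z-\mathbb Ez$. Because $\tilde\beta_i$ does not depend on unit $i$,
$$\mathbb E\Big(\sum_iz_i^{\circ\top}\tilde\beta_i\Big)^2=n\,\mathbb E(z_1^{\circ\top}\tilde\beta_1)^2+n(n-1)\,\mathbb E\big[z_1^{\circ\top}(\tilde\beta_1-\tilde\beta_{12})\,z_2^{\circ\top}(\tilde\beta_2-\tilde\beta_{12})\big].$$
By the Cauchy–Schwarz inequality, this is at most $C_Mn\|\rho\|_4^2=o(n)$. By (2.1), $\|\mathbb Ez\|\le C\|\tilde\omega-\omega\|_2$, so $\mathbb Ez$ contributes $O_p(\|\tilde\omega-\omega\|_2\|\rho\|_2)$. All terms involving $\rho$ are therefore $o_p(n^{-1/2})$.

*Asymptotic Normality.* Define
$$T_{ij}=1\{i\ne j\}\,\frac{\tilde\omega_i\,\phi_i^\top\tilde A_i^{-1}\tilde f_j}{n}\,\frac{\sigma_j}{\tilde\sigma_j},\qquad\mathsf w_j=G_j\sigma_j\tilde\alpha_j+\sum_iT_{ij}.$$
We have shown that
$$\hat\tau-\tau_1=\mathbb E_n\psi_\mu+\mathbb E_n[\mathsf w\xi]+o_p(n^{-1/2}).$$
By the Sherman–Morrison formula,
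$$\mathsf w_j=\frac{\sigma_j}{\tilde\sigma_j}\Big\{G_j\tilde\sigma_j\tilde\alpha_j(1+\tilde\nu_j)+\tilde f_j^\top\tilde A^{-1}\frac1n\sum_i\tilde\omega_i(1+\tilde\nu_i)\phi_i\Big\}.$$
Fix $\eta>0$. On $\mathcal E_M$, each of $\|\tilde A^{-1}-R\|$, $\max_i\|\tilde A_i^{-1}-R_i\|$, and $\max_i|\tilde\nu_i-\nu_i|$ is at most $C_M\eta+o(1)$. Also, $\|\tilde\omega-\omega\|_n=o_p(1)$, and $\|\nu-Gc/\sigma^2\|_n=o_p(1)$ by (A.3). With $\mathsf w^\eta=a+f^\top R\hat g$, (A.1) then yields
$$\|\mathsf w-\mathsf w^\eta\|_n\le C_M\eta+o_p(1),\qquad\|R\hat g\|\le C_M+o_p(1).$$
By (A.2), $\mathsf w_j^\eta$ has a bounded fourth moment, so $\max_j(\mathsf w_j^\eta)^2/n=o_p(1)$. Apply (A.5), and let $n\to\infty$, $\eta\downarrow0$, and $M\to\infty$ in that order. We obtain, in probability,
$$\mathbb E\psi_\mu^2+\|\mathsf w\|_n^2\to V,\qquad\max_j\mathsf w_j^2/n\to0 .$$

Given $\mathcal D$, the $\xi_j$ are independent and centered, with variances $G_j$ and bounded fourth moments. In addition, $\mathsf w_j=0$ when $G_j=0$. By Lyapunov's theorem, the conditional characteristic function of $\sqrt n\,\mathbb E_n[\mathsf w\xi]$ at $t$ is $\exp(-t^2\|\mathsf w\|_n^2/2)+o_p(1)$. The variable $\sqrt n\,\mathbb E_n\psi_\mu$ is a function of $\mathcal D$ and also obeys Lyapunov's theorem. Hence $\sqrt n(\hat\tau-\tau_1)\Rightarrow\sqrt VN$.

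*Variance Estimation.* Since $\tilde A_i^{-1}\phi_i=(1+\tilde\nu_i)\tilde A^{-1}\phi_i$, we have $\|T\|\le C_M$ on $\mathcal E_M$. By (A.14) and conditions 1 and 2, $\|\hat\psi-\psi-T\xi\|_n=o_p(1)$.

For any matrix $\mathsf M$ determined by $\mathcal D$, we have $\operatorname{Var}(\xi^\top\mathsf M\xi\mid\mathcal D)\le Cn\|\mathsf M\|^2$. Recall that $\psi=\sigma\alpha\xi+\psi_\mu$ and that $T$ has zero diagonal. It follows that $\mathbb E_n[\psi\,(T\xi)]=o_p(1)$, and that
$$\|T\xi\|_n^2=\frac1n\sum_{i,j}T_{ij}^2+o_p(1)=\frac1{n^2}\sum_i\tilde\omega_i^2\,\phi_i^\top\tilde A_i^{-1}\phi_i+o_p(1).$$
By (A.3), the last sum is within $C_M\eta+o_p(1)$ of $\mathbb E[\omega^2c_\eta]$. Since $\|\psi\|_n^2\to V^*$ in probability, taking limits in the same order as before gives $\hat V\to V$. ∎
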